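# Sharp Convergence Rates for Sum of Squares Stochastic Control Lyapunov Functions under Nondegenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Horowitz and Burdick introduced a hierarchy of sum of squares programs that produces stochastic control Lyapunov functions for linearly solvable systems, with a certified optimality gap. They left open when it is feasible and whether the gap closes. This paper answers both questions for polynomial control-affine systems on a smooth compact domain of dimension at least two, with a constant exit penalty. The noise covariance and the state cost are assumed to vanish at the equilibrium and to be bounded below by multiples of $|x|^2$. With its monotonicity constraints removed, the hierarchy is feasible if and only if the uncontrolled linearization is mean-square stable. The gap at degree $d$ is then $O(d^{-p})$ for every $p<\gamma$, where $\gamma$ is the positive zero of the moment Lyapunov exponent. If $\gamma$ is not an even integer, the gap has exact order $d^{-\gamma}$ for all but at most one value of the penalty. Without linear solvability, a convex procedure attains the same rates whenever the linearization is mean-square stabilizable, with $\gamma$ taken from its optimal closed loop.

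## 1. Introduction

A stochastic control Lyapunov function (SCLF) certifies that a feedback is stabilizing. If it is also a supersolution of the Hamilton–Jacobi–Bellman (HJB) equation, it bounds the cost of that feedback. Leong, Horowitz and Burdick [18] showed that for *linearly solvable* systems such functions can be sought by sum of squares (SOS) programming. Their certified gap $\epsilon_d$ is nonincreasing in the degree $d$. They point out that neither feasibility nor convergence is guaranteed.

Rates are known for related hierarchies. For the deterministic lower bounds of Lasserre et al. [16], Korda, Henrion and Jones [13] proved the rate $O(1/\log\log d)$ under discounting. Schlosser, Tacchi and Lazarev [20] obtained algebraic upper bounds under regularity assumptions, including for exit problems of uniformly elliptic diffusions. Degree bounds for positivity certificates have since improved considerably [7, 22]. These results do not directly cover stabilization. There is no discount, the diffusion degenerates at the target, and the polynomial to be certified must vanish there.

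Stochastic stability theory has its own invariant for such an equilibrium. The *stability index* $\gamma$ is the order at which moments of the linearized system stop decaying. It governs the probability of escape from a neighborhood of the equilibrium [4, 8].

This paper shows that $\gamma$ is also the convergence exponent of SOS synthesis. Suppose that Assumption 2.1 holds (smooth domain, nondegenerate multiplicative noise and state cost) and that the linearization is mean-square stabilizable. Then

$$c\,d^{-\gamma}\le \epsilon_d\le C\,d^{-\gamma}$$

for large $d$, unless $\gamma$ is an even integer or the exit penalty takes one exceptional value. We prove this for the program of [18] without its monotonicity constraints (Theorem 4.7). We also prove it for a convex procedure that needs no relation between noise and control, and so covers unstable and underactuated systems (Theorem 5.1). The lower bound holds however positivity is certified. Mean-square stabilizability is necessary for feasibility. To our knowledge these are the first matching upper and lower rates for an SOS stabilization hierarchy.

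Two steps may be of independent interest.

- **The singularity of the optimal SCLF.** In the deterministic regulator problem, the value function is analytic near the equilibrium [2, 19]. Krener [14] computed the corresponding series formally for multiplicative noise. Theorem 4.1 shows that the series is correct below order $\gamma$, and that a nonpolynomial term generically appears at that order. That stochastic Lyapunov functions may have to be nonsmooth at the equilibrium is an old observation [12].
- **Certificates of linear degree.** Theorem 4.3 certifies polynomials whose maximum and minimum differ by a power of the degree, provided they vary slowly. It is a weighted version of the kernel method of [6, 9, 17], combined with a multiplier of the kind used in [7].

Section 2 collects background and Section 3 states the SOS program. Section 4 contains the analysis, and Section 5 removes linear solvability. Examples follow in Section 6, and Section 7 concludes.

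## 2. Background

### 2.1. Notation

Positive constants $c,C$ may depend on the data and on fixed exponents, but not on the degree $d$ or the small scale $\delta$. We write $a\asymp b$ if $cb\le a\le Cb$. For a symmetric matrix, $M\asymp m$ means $cmI\preceq M\preceq CmI$. The cube $[-1,1]^n$ is denoted $Q$. Sines and cosines of vectors are taken coordinatewise. For a kernel $\kappa$ on $\mathbb R^n$, set $\kappa_D=D^n\kappa(D\,\cdot)$.

### 2.2. The HJB equation and SCLFs

Consider the system and cost

$$dx_t=(f(x_t)+G(x_t)u_t)\,dt+B(x_t)\,d\omega_t,$$

$$J(x,u)=\mathbb E\Big[\phi\,1_{\{\tau<\infty\}}+\int_0^\tau \big(q(x_t)+\tfrac12|u_t|^2\big)dt\Big].$$

Here $\omega$ is a standard Brownian motion, $\tau$ is the hitting time of $\partial\Omega$, and $\phi>0$ is a constant. Constant control weights and noise covariances are absorbed into $G$ and $B$. Let $\Sigma=BB^T$ and $V=\inf_uJ(\cdot,u)$. The following is assumed throughout.

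**Assumption 2.1.** The dimension is $n\ge2$, and $f,G,B,q,g$ are polynomials.

1. The set $\Omega=\{g\ge0\}$ is compact and connected, $g(0)>0$, and $\nabla g\neq0$ on $\{g=0\}$.
2. The functions $f,B,q$ vanish at $0$.
3. On $\Omega$, $q\ge c|x|^2$ and $\Sigma\succeq c|x|^2I$.

After rescaling, $\Omega$ lies in the interior of $\frac12Q$ and $|g|\le\frac12$ on $Q$. Define

$$\mathcal Lv=f^T\nabla v+\tfrac12\operatorname{Tr}(\Sigma\nabla^2v),\qquad \mathcal H(v)=q+\mathcal Lv-\tfrac12|G^T\nabla v|^2 .$$

The HJB equation is $\mathcal H(V)=0$, with $V(0)=0$ and $V=\phi$ on $\partial\Omega$. The generator under the feedback $-G^T\nabla v$ is $L_v=\mathcal L-(GG^T\nabla v)^T\nabla$, and

$$\mathcal H(v+w)=\mathcal H(v)+L_vw-\tfrac12|G^T\nabla w|^2=\mathcal H(v)+L_{v+w/2}\,w. \tag{2.1}$$

For a fixed feedback $u$, the expression

$$\mathcal H(v;u)=\mathcal H(v)+\tfrac12|u+G^T\nabla v|^2 \tag{2.2}$$

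is affine in $v$. Suppose that $u$ is Lipschitz with $u(0)=0$, that $v\in C^2(\Omega)$ is positive definite with $v\ge\phi$ on $\partial\Omega$, and that $\mathcal H(v;u)\le0$. Then $v$ is an SCLF, the origin is asymptotically stable in probability under $u$, and $J(\cdot,u)\le v$ [12, 18].

The system is *linearly solvable* if $\lambda GG^T=\Sigma$ for some $\lambda>0$. In that case

$$(\mathcal L-q/\lambda)e^{-v/\lambda}=-\lambda^{-1}e^{-v/\lambda}\,\mathcal H(v). \tag{2.3}$$

The desirability $\Psi^*=e^{-V/\lambda}$ then solves a linear equation, with boundary value $\psi=e^{-\phi/\lambda}$.

We use the maximum principles, Schauder estimates and weak Harnack inequality of [10]. In the maximum principle, the origin always counts as a boundary point. We also use two facts about uniformly elliptic semilinear equations with smooth data and quadratic growth in the gradient. The Dirichlet problem has a solution between any ordered subsolution and supersolution [3]. A bound on a solution gives local bounds on all its derivatives, in the interior and up to a smooth boundary [15, Ch. 4].

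### 2.3. The stability index

Let $A=Df(0)$ and $G_0=G(0)$. Let $B_0$ be the linear part of $B$, let $\Sigma_0=B_0B_0^T$, and let $q_0$ be the quadratic part of $q$. The linearization is

$$dy=(Ay+G_0u)\,dt+B_0(y)\,d\omega. \tag{2.4}$$

It is *mean-square stabilizable* if some linear feedback makes $\mathbb E|y_t|^2\to0$. The stochastic Riccati equation then has a unique positive definite solution [1]. This is a quadratic form $P_2$ with $\mathcal H(P_2)=O(|x|^3)$. The generator of the optimal linear closed loop,

$$L_0=(Ax-G_0G_0^T\nabla P_2)^T\nabla+\tfrac12\operatorname{Tr}(\Sigma_0\nabla^2),$$

satisfies $L_0P_2\le-q_0$.

The *moment Lyapunov exponent* of this closed loop is $\Lambda(p)=\lim_{t\to\infty} t^{-1}\log\mathbb E|y_t|^p$. It is convex, with $\Lambda(0)=0$. Since $\Sigma_0\succeq c|x|^2I$, for each $p$ there is a smooth positive function $h_p$ on $\mathbb R^n\setminus\{0\}$, homogeneous of degree $p$, with $L_0h_p=\Lambda(p)h_p$ [5].

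We have $\Lambda(2)<0$. Also $\Lambda(p)\to\infty$, because $L_0|x|^p\ge(cp^2-Cp)|x|^p$ for large $p$.

**Definition 2.2.** The *stability index* $\gamma\in(2,\infty)$ is the unique positive zero of $\Lambda$.

Thus $\Lambda<0$ on $(0,\gamma)$ and $\Lambda>0$ on $(\gamma,\infty)$. A linearly solvable system has $G_0=0$, so its index is that of the uncontrolled linearization.

### 2.4. SOS programming

Let $\mathbb S[x]$ be the set of SOS polynomials. Nonnegativity on $\Omega$ and on $\partial\Omega$ is certified, respectively, by membership in

$$\mathcal P_d=\{s_0+gs_1: s_0,s_1\in\mathbb S[x],\ \deg s_1\le d\},$$

$$\mathcal B_d=\{s_0+gt: s_0\in\mathbb S[x],\ t\in\mathbb R[x],\ \deg t\le d\}.$$

An *SOS matrix* is a matrix $T^TT$ with $T$ polynomial. By Schmüdgen's theorem [21], if $\{g\ge0\}$ is compact, every polynomial that is strictly positive on it lies in some $\mathcal P_d$.

## 3. SOS Relaxation of the Linear HJB Equation

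For a linearly solvable system, let $\epsilon_d$ be the infimum of $\epsilon$ over polynomials $\Psi_l,\Psi_u$ of degree at most $d$ such that

$$\begin{gathered}
(\mathcal L-q/\lambda)\Psi_l,\quad -(\mathcal L-q/\lambda)\Psi_u,\quad \epsilon-\Psi_u+\Psi_l\ \in\ \mathcal P_d,\\
\Psi_l,\quad\psi-\Psi_l,\quad\Psi_u-\psi\ \in\ \mathcal B_d,\qquad \Psi_l(0)=1\le\Psi_u(0).
\end{gathered}\tag{3.1}$$

The controller is $u=-G^T\nabla V_u$, where $V_u=-\lambda\log\Psi_l$.

**Remark 3.1.** The program of [18] also requires $x_i\partial_i\Psi_l\le0$ for every $i$. These constraints are not needed for the SCLF property. They generally prevent convergence, since in the limit they force the Hessian of $\Psi^*$ at $0$ to be diagonal. Our infeasibility results and lower bounds remain true if they are kept.

**Proposition 3.2.** *Suppose that $v$ is smooth near $0$, has a local minimum at $0$, and satisfies $\mathcal H(v)\le0$ nearby. Then (2.4) is mean-square stabilizable. In particular, (3.1) is infeasible at every degree unless the uncontrolled linearization is mean-square stable.*

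*Proof.* Let $S\ge0$ be the quadratic part of $v$. The second-order terms of $\mathcal H(v)\le0$ give

$$q_0+(Ax)^T\nabla S+\tfrac12\operatorname{Tr}(\Sigma_0\nabla^2S)-\tfrac12|G_0^T\nabla S|^2\le0 .$$

The left side would be positive at any point $x\ne0$ with $S(x)=0$, so $S$ is positive definite. Under $u=-G_0^T\nabla S$, the generator of (2.4) maps $S$ to at most $-q_0$. This gives mean-square stability.

Now let $\Psi_l$ be feasible. Its maximum on $\Omega$ is at least $1>\psi$, so it is attained in the interior. At a maximum point $x\ne0$ we would have $\mathcal L\Psi_l\le0<q\Psi_l/\lambda$. Hence the maximum is at $0$. By (2.3), the first part applies to $v=-\lambda\log\Psi_l$, and here $G_0=0$. ∎

## 4. Analysis

In Sections 4.1–4.3, the linearization is assumed mean-square stabilizable.

### 4.1. Properties of the value function

Suppose $\nabla v=\nabla P_2+O(|x|^{1+\eta})$ for some $\eta\in(0,1]$. Then $L_vP_2\le-q_0+C|x|^{2+\eta}$. Since $\nabla P_2^T\Sigma\nabla P_2\ge c|x|^4$, a large constant $N$ gives

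$$L_vP_2-\tfrac N2\nabla P_2^T\Sigma\nabla P_2\le-c|x|^2\quad\text{on a neighborhood of }\Omega. \tag{4.1}$$

Call $p$ *admissible* if $2<p<\gamma$, or if $p=\gamma$ and $\gamma$ is not an even integer.

**Theorem 4.1.** *The value function belongs to $C^2(\Omega)\cap C^\infty(\Omega\setminus\{0\})$, solves the HJB equation, and satisfies $V\asymp|x|^2$. There is a polynomial $P=P_2+O(|x|^3)$, independent of $\phi$, such that for every admissible $p$ and every multi-index $\alpha$,*

$$\mathcal H(P)=O(|x|^p),\qquad |\partial^\alpha(V-P)|\le C_\alpha|x|^{p-|\alpha|}. \tag{4.2}$$

*If $\gamma$ is not an even integer, then*

$$V=P+a(\phi)\,h_\gamma+o(|x|^\gamma), \tag{4.3}$$

*where $a(\phi)$ is strictly increasing in $\phi$.*

*Proof.* **Existence.** For small $c$, the function $c|x|^2$ satisfies $\mathcal H\ge0$ and lies below $\phi$ on $\partial\Omega$. For large $K$, the function $P_2+K(1-e^{-NP_2})$ exceeds $\phi$ on $\partial\Omega$. It satisfies $\mathcal H\le0$, by (2.1) and (4.1) with $v=P_2$.

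Solve the Dirichlet problem between these two functions on $\Omega\cap\{|x|\ge r\}$, with data $cr^2$ on the inner boundary and $\phi$ on the outer one. As $r\to0$, a subsequence converges to a solution that is smooth off the origin and comparable to $|x|^2$. We call it $V$, and identify it with the value function below.

The functions $r^{-2}V(r\,\cdot)$ are bounded on a fixed annulus. They solve equations of the same form, with ellipticity and coefficient bounds independent of $r$. Therefore

$$|\partial^\alpha V|\le C_\alpha|x|^{2-|\alpha|}. \tag{4.4}$$

**The polynomial part.** Put $k=\gamma-1$ if $\gamma$ is an even integer, and $k=\lfloor\gamma\rfloor$ otherwise. We claim that $L_0$ is invertible on homogeneous polynomials of each degree $3\le j\le k$.

Suppose $L_0Y=0$ with $Y\neq0$, normalized so that $\max Y/h_j=1$. At a zero $x\ne0$ of $h_j-Y\ge0$, we have $0\le L_0(h_j-Y)=\Lambda(j)h_j$. Hence $j=\gamma$, so $j$ is odd. The strong maximum principle then gives $Y=h_\gamma>0$, which is impossible for an odd polynomial.

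For $P=P_2+\dots+P_k$, the degree $j$ part of $\mathcal H(P)$ is $L_0P_j$ plus terms involving only $P_2,\dots,P_{j-1}$. We can therefore choose $P$ with $\mathcal H(P)=O(|x|^{k+1})$.

**A first bound on $w=V-P$.** By (2.1), $L_Pw\ge-C|x|^3$ and $L_Vw\le C|x|^3$. For $v\in\{P,V\}$, near $0$ we have $v\asymp|x|^2$, $|\nabla v|\le C|x|$, and

$$L_vv=\mathcal H(v)-q-\tfrac12|G^T\nabla v|^2\le-c|x|^2 .$$

Hence $L_v(v^{1+\eta})\le-c|x|^{2+2\eta}$ for a small $\eta\in(0,\frac12]$. The maximum principle in a small ball gives $-CV^{1+\eta}\le w\le CP^{1+\eta}$. Thus $w=O(|x|^{2+2\eta})$.

By (2.1), $w$ solves the linear equation

$$\bar Lw=-\mathcal H(P),\qquad \bar L=L_{(V+P)/2}.$$

By (4.4), Schauder estimates apply uniformly on rescaled annuli. Any bound $w=O(|x|^p)$ with $p\le k+1$ therefore implies (4.2). Taking $p=2+2\eta$ shows that $V\in C^2(\Omega)$, and that for every $s>0$,

$$\bar Lh_s=\Lambda(s)h_s+O(|x|^{s+2\eta}). \tag{4.5}$$

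**Verification.** Itô's formula gives

$$V(x)\le\mathbb E\Big[V(x_{t\wedge\tau})+\int_0^{t\wedge\tau}\big(q+\tfrac12|u|^2\big)\Big],$$

with equality for $u=-G^T\nabla V$. For this feedback, $V\ge0$ yields $J\le V$. For any control of finite cost, $\liminf_{t\to\infty}\mathbb E[|x_t|^2;t<\tau]=0$, which yields $V\le J$. So $V$ is the value function.

**The sharp bound.** For $2<p<\gamma$, (4.5) gives $\bar Lh_p\le-c|x|^p$ near $0$. The maximum principle yields $|w|\le Ch_p$, and hence (4.2).

Now suppose $\gamma$ is not an even integer. Decrease $\eta$ so that $\gamma+2\eta\le k+1$. Since $\Lambda(\gamma+\eta)>0$,

$$\bar L(bh_\gamma-h_{\gamma+\eta})\le-c|x|^{\gamma+\eta} \tag{4.6}$$

near $0$, uniformly for $b$ in a bounded set. Taking $b=1$ gives $|w|\le C(h_\gamma-h_{\gamma+\eta})$ in a small ball. This proves (4.2) for $p=\gamma$.

**The leading coefficient.** Let $a_r=\max_{|x|=r}w/h_\gamma$, which is bounded. Compare $w$ on $\{|x|\le r\}$ with the function in (4.6), taking $b=a_r+Cr^\eta$. This gives $a_{r'}\le a_r+Cr^\eta$ for small $r'<r$. Hence $a_r$ has a limit $a$ as $r\to0$.

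By (4.2), the functions $r^{-\gamma}w(r\,\cdot)$ are precompact in $C^2_{\rm loc}(\mathbb R^n\setminus\{0\})$. Each limit $w_0$ satisfies $L_0w_0=0$ and $w_0\le ah_\gamma$, with equality somewhere on the unit sphere. The strong maximum principle gives $w_0=ah_\gamma$, which proves (4.3).

Finally, let $V_1,V_2$ correspond to penalties $\phi_1<\phi_2$. Their difference solves $L_{(V_1+V_2)/2}(V_2-V_1)=0$, so it is positive off the origin. This operator also satisfies (4.6), for a small enough $\eta$. With $b=-1$, the maximum principle gives $V_2-V_1\ge c(h_\gamma+h_{\gamma+\eta})$ near $0$. Therefore $a(\phi_2)>a(\phi_1)$. ∎

### 4.2. Certificates of linear degree

For small $\delta>0$, put $\rho(x)=(\delta^2+|x|^2)^{1/2}$. Then

$$\rho(x)\le(1+|x-y|/\delta)\,\rho(y). \tag{4.7}$$

Fix a Schwartz function $\Pi$, even in each variable, whose Fourier transform $\widehat\Pi$ equals $1$ on $Q$ and vanishes outside $2Q$.

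For odd $j$ and a fixed integer $\ell\ge1$, define

$$\beta(x)=\Big(\frac{\sin jt}{j\sin t}\Big)^{2\ell},\qquad t=\arcsin\frac{|x|}{2\sqrt n}.$$

This is a polynomial in $|x|^2$, of degree less than $2\ell j$ in $x$. On $Q$,

$$0\le\beta\le1=\beta(0),\qquad|\partial^\alpha\beta|\le Cj^{|\alpha|}(1+j|x|)^{-2\ell}. \tag{4.8}$$

The last bound holds because $tx/|x|$ and $t/\sin t$ are smooth in $x$, and every derivative of $\sin|y|/|y|$ is $O((1+|y|)^{-1})$.

**Lemma 4.2.** *Let $p>0$, in any dimension $n\ge1$. Suppose $F$ is smooth on $Q$, with $|\partial^\alpha F|\le C_\alpha(1+\rho^{p-|\alpha|})$ for all $\alpha$. For every $\eta>0$ there is a polynomial $\tilde F$ of degree at most $C_\eta/\delta$, bounded by $C$ on $Q$, such that*

$$|\partial^\alpha(\tilde F-F)|\le\eta\,\delta^{p+2}\rho^{-4}|x|^{2-|\alpha|}\quad\text{on }\tfrac12Q,\qquad|\alpha|\le2 .$$

*Proof.* Let $D=K/\delta$ with $K\ge1$. Convolve $F(\cos\theta)$ with $\Pi_D$. The result is a bounded trigonometric polynomial, even in each variable. It therefore equals $F_1(\cos\theta)$ for a polynomial $F_1$ of degree at most $2nD$.

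All moments of $\Pi$ of positive order vanish. Apply Taylor's formula of an integer order $s\ge p+2$, and bound the remainder using (4.7). Since $\arccos$ is smooth on $\frac12Q$, we get there

$$|\partial^\alpha(F_1-F)|\le CD^{-s}\rho^{p-s-|\alpha|}\le CK^{-s}\delta^{p+2}\rho^{-2-|\alpha|},\qquad|\alpha|\le2 .$$

Let $E$ be the affine Taylor polynomial of $F_1-F$ at $0$. Put $\tilde F=F_1-E\beta$, with $j\asymp1/\delta$ and $\ell=3$. By (4.8), $E\beta$ obeys the last bound as well, on all of $Q$.

The error $\tilde F-F$ now vanishes at $0$ together with its gradient. The claimed estimate, with $CK^{-s}$ in place of $\eta$, follows directly for $|x|\ge\delta$ and by Taylor's formula for $|x|\le\delta$. Take $K$ large. ∎

Fix $\vartheta\in(0,1)$, and let $\Omega_\delta=\{x\in Q:g(x)\ge-\delta^\vartheta\}$. The next theorem uses only that $\{g\ge0\}$ is compact and lies inside $\frac12Q$, and that $|g|\le\frac12$ on $Q$.

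**Theorem 4.3.** *Fix $\Gamma\ge1$, and let $\delta$ be sufficiently small. Let $m:Q\to[1,\delta^{-\Gamma}]$ be slowly varying, in the sense that*

$$m(y)\le\Gamma(1+|x-y|/\delta)^\Gamma\,m(x). \tag{4.9}$$

*Let $M$ be a symmetric polynomial matrix of degree at most $\Gamma/\delta$, with*

$$mI\preceq M\preceq\Gamma mI\ \text{ on }\Omega_\delta,\qquad\|M\|\le\delta^{-\Gamma}\ \text{ on }Q .$$

*Then $M=S_0+gS_1$ for SOS matrices $S_0,S_1$ of degree at most $C/\delta$, where $C$ depends only on $g,\Gamma,\vartheta$.*

*Proof.* **Reduction to the cube.** Consider $F(t)=\sqrt{\delta^2+t^2}-t$, which is at least $\delta^2/(2\rho(t))$. Lemma 4.2, with $n=p=1$ and $\eta=\frac14$, gives a polynomial $\tilde F\asymp F$ on $[-\frac12,\frac12]$ of degree $O(1/\delta)$. Put

$$s=c_0\,\delta^{-1}\big(\tilde F(g)/\delta\big)^{2\ell}.$$

The ratio $F(t)/\delta$ is comparable to $(1+t/\delta)^{-1}$ for $t\ge0$, and to $1+|t|/\delta$ for $t\le0$. For small $c_0=c_0(\ell)$ it follows that, on $Q$,

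$$1-gs\asymp\nu:=\big(1+\max(-g,0)/\delta\big)^{2\ell+1}.$$

Choose $\ell$ with $(1-\vartheta)(2\ell+1)>\Gamma$. Outside $\Omega_\delta$, both $\|M\|$ and $m$ are then $o(\nu)$. Consequently

$$M':=M-gsI\asymp m':=m+\nu\quad\text{on all of }Q .$$

The weight $m'$ satisfies (4.9) with a larger constant.

**Deconvolution.** Let $T(\theta)=M'(\cos\theta)$. Choose $D\asymp1/\delta$ with $D\ge\max(1/\delta,\deg M')$. Let $\kappa$ be a product of univariate nonnegative even Schwartz functions, each with integral $1$ and compactly supported Fourier transform.

For large $K$, define a Schwartz function $e$ by

$$\hat e(\xi)=\widehat\Pi(\xi)\big(1/\hat\kappa(\xi/K)-1\big),$$

and put $T^\sharp=T+T*e_D$. Comparing Fourier coefficients gives $T=T^\sharp*\kappa_{KD}$. By slow variation,

$$\|(T*e_D)(\theta)\|\le C\,m'(\cos\theta)\int|e(y)|(1+|y|)^C\,dy .$$

As $K\to\infty$, $e\to0$ in the Schwartz space. Hence $T^\sharp\succeq0$ for some $K$ independent of $\delta$.

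**The certificate.** The periodization of $\kappa_{KD}$ is a product of nonnegative univariate trigonometric polynomials of degree $O(D)$. By the Fejér–Riesz theorem it is a sum of squares. Integrating Gram matrices in $T=T^\sharp*\kappa_{KD}$ gives $T=R^TR$, where $R$ is a real trigonometric matrix of degree $O(D)$.

Write $R=\sum_{\mathcal I}R_{\mathcal I}(\cos\theta)\prod_{i\in\mathcal I}\sin\theta_i$, summing over subsets of $\{1,\dots,n\}$. Averaging over sign changes of the $\theta_i$ gives

$$M'(x)=\sum_{\mathcal I}R_{\mathcal I}(x)^TR_{\mathcal I}(x)\prod_{i\in\mathcal I}(1-x_i^2).$$

Each of the $2^n$ products is strictly positive on $\{g\ge0\}$, so it has a Schmüdgen certificate of fixed degree. Substitute these certificates and add $gsI$. ∎

The residual of the HJB inequality vanishes at the origin, so we need a version that allows a zero. From now on, let

$$\mu(t)=1+\frac1{|\log\delta|\,(\delta^2+t)}+\frac{\delta^2}{(\delta^2+t)^2},\qquad m(x)=\mu(|x|^2).$$

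By (4.7), $m$ is slowly varying. It also satisfies $\delta^2\rho^{-4}\le m\le C\rho^{-2}$ on $Q$.

**Corollary 4.4.** *Let $Y$ be a polynomial of degree $O(1/\delta)$, bounded on $Q$ by a fixed power of $1/\delta$. If $Y\asymp m|x|^2$ on $\Omega_\delta$, then $Y\in\mathcal P_{C/\delta}$ for small $\delta$.*

*Proof.* We have $Y=x^TM_0x$, where $M_0=\int_0^1(1-t)\nabla^2Y(tx)\,dt$. By Markov's inequality, $\|M_0\|\le\delta^{-\Gamma}$ on $Q$ for some $\Gamma$.

Since $Y$ is bounded on $\Omega$, Bernstein's inequality gives $\|M_0\|\le C\delta^{-2}$ and $\|\nabla M_0\|\le C\delta^{-3}$ on a fixed ball $\{|x|\le r_0\}$. Also $M_0(0)\succeq c\delta^{-2}I$. Hence $M_0\asymp m$ on $\{|x|\le\eta\delta\}$ for a small fixed $\eta$.

Take $\beta$ with $2\ell>\Gamma+4$ and $j\asymp K/\delta$, and set

$$M=\beta M_0+\frac{1-\beta}{|x|^2}\,Y\,I .$$

This is a polynomial matrix with $x^TMx=Y$, and $\|M\|\le\delta^{-\Gamma}$ on $Q$. Consider three regions of $\Omega_\delta$.

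- For $|x|\le\eta\delta$, $M$ is a convex combination of two matrices comparable to $m$.
- For $\eta\delta\le|x|\le r_0$, (4.8) gives $\beta\le CK^{-4}$ and $\|\beta M_0\|\le CK^{-4}\delta^2\rho^{-4}\le CK^{-4}m$.
- For $|x|\ge r_0$, both $\beta$ and $\|\beta M_0\|$ tend to $0$ with $\delta$.

So $M\asymp m$ on $\Omega_\delta$ for a large fixed $K$. Apply Theorem 4.3 to a constant multiple of $M$. ∎

### 4.3. Polynomial subsolutions and supersolutions

Fix an extension of $V$ to $Q$ that is smooth off the origin.

**Proposition 4.5.** *Suppose (4.2) holds for some $p>2$ and some polynomial $P=P_2+O(|x|^3)$. For small $\delta$ there are polynomials $V_\pm$ of degree at most $C/\delta$, bounded by $C$ on $Q$ and vanishing at $0$ with their gradients, such that*

$$\mp\mathcal H(V_\pm)\asymp\delta^pm|x|^2\quad\text{on }\Omega_\delta, \tag{4.10}$$

$$|\partial^\alpha(V_\pm-V)|\le C\delta^{p-|\alpha|}\quad\text{on }\tfrac12Q,\quad|\alpha|\le2, \tag{4.11}$$

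$$\mp\mathcal H(V_\pm),\ \ C\delta^p-V_++V_-\in\mathcal P_{C/\delta},\qquad\pm(V_\pm-\phi)\in\mathcal B_{C/\delta}. \tag{4.12}$$

*If the system is linearly solvable, (3.1) is feasible at degree $C/\delta$ with $\epsilon=C\delta^p$.*

*Proof.* **Removing the singularity.** Let $\chi$ be smooth, with $\chi=0$ on $\{|y|\le1\}$ and $\chi=1$ on $\{|y|\ge2\}$. Put

$$U=P+\chi(x/\delta)(V-P).$$

For $|x|\le2\delta$, (2.1) and (4.2) give $\mathcal H(U)=O(|x|^p)$. On the rest of $\Omega$, $\mathcal H(U)=0$. On $\Omega_\delta\setminus\Omega$, it is smaller than any power of $\delta$, because $\mathcal H(V)$ vanishes to infinite order on $\partial\Omega$. Therefore

$$|\mathcal H(U)|\le C\delta^pm|x|^2\quad\text{on }\Omega_\delta .$$

**Restoring the inequalities.** Estimate (4.1) holds for $v=U$, with $N$ independent of $\delta$. Define

$$W(x)=\int_0^{P_2(x)}e^{-Nt}\mu(t)\,dt .$$

Uniformly in $\delta$, we have $0\le W\le C$ on $Q$ and $W\ge c$ near $\partial\Omega$. Moreover $|\nabla W|\le Cm|x|$ and $|\partial^\alpha W|\le C_\alpha\rho^{-|\alpha|}$. The chain rule gives

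$$e^{NP_2}L_UW=\mu(P_2)\big(L_UP_2-\tfrac N2\nabla P_2^T\Sigma\nabla P_2\big)+\tfrac12\mu'(P_2)\nabla P_2^T\Sigma\nabla P_2 .$$

Since $0\le-t\mu'(t)\le2\mu(t)$, it follows from (4.1) that $-L_UW\asymp m|x|^2$ on $\Omega_\delta$.

Let $U_\pm=U\pm K\delta^pW$. The quadratic term in (2.1) is at most

$$CK^2\delta^{2p}m^2|x|^2\le CK^2\delta^{p-2}\cdot\delta^pm|x|^2 .$$

As $p>2$, the functions $U_\pm$ satisfy (4.10) for a large fixed $K$ and small $\delta$.

**Passing to polynomials.** The functions $U_\pm$ satisfy the hypothesis of Lemma 4.2. Let $V_\pm$ be the resulting polynomials, with $\eta\le1$. The errors $E=V_\pm-U_\pm$ obey $|\partial^\alpha E|\le\eta\delta^pm|x|^{2-|\alpha|}$. They change $\mathcal H$ by at most

$$C\big(|x|^2|\nabla^2E|+|x||\nabla E|+|\nabla E|^2\big)\le C\eta\,\delta^pm|x|^2 .$$

A small fixed $\eta$ gives (4.10). Each of $U-V$, $\delta^pW$ and $E$ satisfies the bound in (4.11), so (4.11) holds too.

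**Certificates.** By Markov's inequality, all polynomials below are bounded on $Q$ by fixed powers of $1/\delta$. Corollary 4.4 applies to $\mp\delta^{-p}\mathcal H(V_\pm)$. Theorem 4.3, with weight $1$, applies to $C-\delta^{-p}(V_+-V_-)$ for large $C$.

Near $\partial\Omega$ we can write $V-\phi=gt$, with $t$ smooth on $Q$. Approximate $t$ by $\tilde t$ using Lemma 4.2. On a fixed neighborhood of $\partial\Omega$,

$$\pm\delta^{-p}(V_\pm-\phi-g\tilde t)=KW+O(\delta^2)\asymp1 .$$

Theorem 4.3, with weight $1$ and with $-g^2$ in place of $g$, completes (4.12).

**The linearly solvable case.** By the chain rule, $e^{-U_+/\lambda}$ and $e^{-U_-/\lambda}$ satisfy the hypothesis of Lemma 4.2. Let $\Psi_l$ and $\Psi_u$ be their respective approximations. Both equal $1$ at the origin.

By (2.3), and for small $\eta$, the first two polynomials in (3.1) are comparable to $\delta^pm|x|^2$ on $\Omega_\delta$. Corollary 4.4 certifies them. On $\Omega_\delta$ we also have $\Psi_l\asymp1$ and $|\Psi_u-\Psi_l|\le C\delta^p$. Theorem 4.3 therefore certifies $\Psi_l$ and the gap constraint.

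Finally, write $\Psi^*-\psi=gt$ near $\partial\Omega$. There, $\psi+g\tilde t-\Psi_l$ and $\Psi_u-\psi-g\tilde t$ are comparable to $\delta^p$. They are certified with $-g^2$ as before. ∎

### 4.4. The convergence rate

The lower bound rests on a weighted analogue of Bernstein's theorem on polynomial approximation of $|x|^\gamma$.

**Lemma 4.6.** *Suppose $\gamma$ is not an even integer. Let $F$ be continuous on $\{|x|\le r_1\}$, and suppose it differs from a polynomial by $bh_\gamma+o(|x|^\gamma)$ with $b\ne0$. For large $d$, every polynomial $Y$ of degree at most $d$ satisfies*

$$\int_{|x|\le r_1}|F-Y|\,\frac{d^n\,dx}{(1+d|x|)^{n+1}}\ge c\,d^{-\gamma}.$$

*In particular, $\sup|F-Y|\ge cd^{-\gamma}$.*

*Proof.* The function $h_\gamma$ is not a polynomial, so the support of its Fourier transform is a cone other than $\{0\}$. Hence there is a Schwartz function $\zeta$ with $\hat\zeta=0$ on $2Q$ and $\int h_\gamma\zeta\ne0$. With $r=r_1/\sqrt n$, define

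$$\Phi_d(F)=\int_{\mathbb R^n}F(r\sin\theta)\Big(\prod_i\cos\theta_i\Big)\zeta_d(\theta)\,d\theta .$$

This functional annihilates polynomials of degree at most $d$. Subtract the polynomial part of $F$ and substitute $\theta=y/d$. Dominated convergence gives

$$d^\gamma\,\Phi_d(F)\to b\,r^\gamma\int h_\gamma\zeta\ne0 .$$

Now estimate $\Phi_d(F)=\Phi_d(F-Y)$ by the substitution $x=r\sin\theta$, whose Jacobian is $r^n\prod_i\cos\theta_i$. A point $x$ has at most $2^n$ preimages in each period cell, and all of them satisfy $|\theta|\ge|x|/r$. The sum of $|\zeta_d|$ over these preimages is therefore at most $Cd^n(1+d|x|)^{-n-1}$. The claim follows. ∎

**Theorem 4.7.** *Let Assumption 2.1 hold, and let the system be linearly solvable. Program (3.1) is feasible at some degree if and only if the uncontrolled linearization is mean-square stable. In that case, the following hold for large $d$.*

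1. *$\epsilon_d\le Cd^{-p}$ for every admissible $p$.*
2. *If $\gamma$ is not an even integer, then $\epsilon_d\asymp d^{-\gamma}$ for every $\phi>0$, with at most one exception.*
3. *For a feasible point with small $\epsilon$, the function $V_u=-\lambda\log\Psi_l$ is an SCLF. Its feedback $u$ is asymptotically stabilizing in probability, and $V\le J(\cdot,u)\le V_u\le V+C\epsilon$.*

*Proof.* Necessity is Proposition 3.2. Feasibility and part 1 follow from Theorem 4.1 and Proposition 4.5, with $\delta=C/d$.

The maximum principle gives $\Psi_l\le\Psi^*\le\Psi_u$, so $0\le\Psi^*-\Psi_l\le\epsilon$. By (4.3), $\Psi^*$ differs from a Taylor polynomial of $e^{-P/\lambda}$ by $-\lambda^{-1}a(\phi)h_\gamma+o(|x|^\gamma)$. The coefficient $a(\phi)$ vanishes for at most one $\phi$. Lemma 4.6 now gives part 2.

If $\epsilon\le\frac12\min\Psi^*$, then $\Psi_l>0$ and $V\le V_u\le V+C\epsilon$. Also $V_u(0)=0$, and $\mathcal H(V_u)\le0$ by (2.3). Part 3 follows from Section 2.2. ∎

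## 5. Systems That Are Not Linearly Solvable

We now assume no relation between $G$ and $B$. The supersolution inequality is no longer convex. However, a feedback error enters (2.2) quadratically, so a feedback of lower accuracy suffices and can be computed first. Fixing the feedback to obtain a convex problem is the usual device of SOS policy iteration [11].

Fix $\sigma$ with $\frac12+\frac1\gamma<\sigma<1$, and let $Z=\Omega\cap d^{-2}\mathbb Z^n$.

**Step 1.** For $z\in Z$, let $v_d(z)$ be the supremum of $V_l(z)$ over polynomials of degree at most $d$ with

$$\mathcal H(V_l)\in\mathcal P_d,\qquad\phi-V_l\in\mathcal B_d,\qquad V_l(0)\le0. \tag{5.1}$$

This stochastic counterpart of the lower bounds in [16] is a semidefinite program. To see this, write $G^T\nabla V_l=R\,\mathbf b(x)$, where $\mathbf b$ is a vector of monomials and $R$ is linear in $V_l$. The first constraint says that $q+\mathcal LV_l-gs_1=\mathbf b^TS\mathbf b$ with $S\succeq\frac12R^TR$. This is a linear matrix inequality by the Schur complement.

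**Step 2.** Let $d_1=\lceil d^\sigma\rceil$. Minimize $\max_Z|Y-v_d|$ over polynomials $Y$ of degree at most $d_1$ with $\nabla Y(0)=0$ and with Chebyshev coefficients in $[-d,d]$. This is a linear program. Set $u=-G^T\nabla Y$.

**Step 3.** Let $\epsilon'_d$ be the infimum of $\epsilon$ over polynomials $V_l,V_u$ of degree at most $d$ satisfying (5.1) and

$$-\mathcal H(V_u;u),\ \ \epsilon-V_u+V_l\in\mathcal P_d,\qquad V_u-\phi\in\mathcal B_d,\qquad V_u(0)=0. \tag{5.2}$$

In total, the procedure solves one linear program and $O(d^{2n})$ semidefinite programs.

**Theorem 5.1.** *Let Assumption 2.1 hold. If (2.4) is not mean-square stabilizable, then (5.2) is infeasible for every polynomial feedback and every degree. Otherwise, the following hold for large $d$.*

1. *For every admissible $p$, we have $0\le V-v_d\le Cd^{-p}$ on $\Omega$, and $\epsilon'_d\le Cd^{-p}$.*
2. *Suppose $\gamma$ is not an even integer. For every $\phi>0$ with at most one exception, $\epsilon'_d\asymp d^{-\gamma}$. For the same $\phi$, $V(z)-v_d(z)\asymp d^{-\gamma}$ at each fixed interior point $z\ne0$.*
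3. *For every feasible point of Step 3, $V_u$ is an SCLF, $u$ is asymptotically stabilizing in probability, and $V\le J(\cdot,u)\le V_u\le V+\epsilon$.*

*Proof.* **Necessity and part 3.** By (2.2), a feasible $V_u$ satisfies $\mathcal H(V_u)\le0$. At an interior minimum $x\neq0$ we would have $\mathcal H(V_u)\ge q>0$. So the minimum of $V_u$ is at $0$, and Proposition 3.2 gives stabilizability.

By (2.1), $L_V(V-V_l)\le0$ and $L_{V_u}(V_u-V)\le0$. The maximum principle gives $V_l\le V\le V_u$, and part 3 follows.

**Part 1.** We may take $p$ close enough to $\gamma$ that $2\sigma p-2>p$. Fix $\vartheta\in(\sigma,1)$. Let $V_\pm$ be given by Proposition 4.5, with $\delta=C_1/d$ for a large constant $C_1$. Then $V_-$ is feasible in (5.1), which proves the bound on $V-v_d$.

Let $F$ be the upper polynomial of Proposition 4.5 at the coarser scale $C_1/d_1$. It is bounded by $C$ on $Q$, so it is feasible in Step 2. By optimality and (4.11), the difference $E=Y-F$ is $O(d_1^{-p})$ on $Z$.

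Each point of $\Omega$ lies in a ball of fixed radius contained in $\Omega$. Since $d_1^2/d^2\to0$, Markov's inequality on these balls gives $|E|\le Cd_1^{-p}$ on $\Omega$.

We next bound the derivatives of $E$ on $\Omega_\delta$. On $Q$ we have $|E|\le Cd^{n+1}$. Bernstein's inequality gives $|\nabla^sE|\le C_sd_1^sd^{n+1}$ on $\frac34Q$.

Let $t=d^{-\vartheta}$ and $x\in\Omega_\delta$. A ball of radius $Ct$ about $x$ contains a ball of radius $t$ inside $\Omega$. On the larger ball, $E$ differs from its Taylor polynomial of degree $s-1$ at $x$ by at most $C(d_1t)^sd^{n+1}$. This is below $d^{-p}$ for a large fixed $s$. Equivalence of norms on polynomials of degree less than $s$ now gives

$$|\nabla^jE(x)|\le Ct^{-j}d_1^{-p}\le Cd^{\,j-\sigma p},\qquad j=1,2 .$$

Combine this with (4.11) for $F$ and for $V_+$. All the gradients vanish at $0$, so on $\Omega_\delta$,

$$|u+G^T\nabla V_+|^2\le Cd^{2-2\sigma p}\min(1,d^2|x|^2)\le Cd^{2-2\sigma p}|\log\delta|\,m|x|^2=o(\delta^p)\,m|x|^2 .$$

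By (2.2) and (4.10), $-\mathcal H(V_+;u)\asymp\delta^pm|x|^2$ on $\Omega_\delta$. Moreover, $\deg u=o(1/\delta)$, and $u$ is bounded on $Q$ by a fixed power of $1/\delta$. For large $d$, Corollary 4.4 therefore applies with constants independent of $C_1$. Taking $C_1$ large makes $(V_-,V_+)$ feasible in Step 3, with $\epsilon=Cd^{-p}$.

**Part 2.** Assume $a(\phi)\ne0$. Let $V_l$ satisfy (5.1), and put $e=V-V_l\ge0$. Recall that $L_Ve\le0$.

The function $1-V/\phi$ is at most $1$, vanishes on $\partial\Omega$, and satisfies $L_V(1-V/\phi)\ge0$. The maximum principle gives

$$e\ge(1-V/\phi)\min_{|x|=r}e\quad\text{on }\Omega\cap\{|x|\ge r\}.$$

Choose $r_1$ so that $\{|x|\le4r_1\}\subset\Omega$ and $V\le\phi/2$ there. For $r\le r_1$,

$$r^{-n}\int_{r/2\le|x|\le r}e\ \le\ C\min_{|x|=r}e\ \le\ C\min_{r_1\le|x|\le2r_1}e\ \le\ C_z\,e(z).$$

The first inequality is the weak Harnack inequality with exponent $1$ [10, Thm. 8.18], chained over a rescaled annulus. Its constant is independent of $r$. The last is the same inequality along a fixed chain of balls that leads to $z$ and avoids the origin.

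Summing over dyadic annuli bounds the integral in Lemma 4.6, for $F=V$ and $Y=V_l$, by $C_ze(z)$. Hence $e(z)\ge c_zd^{-\gamma}$. This bounds $V(z)-v_d(z)$ from below. It also bounds $\epsilon'_d$, since $\epsilon\ge e(z)$ at every feasible point. ∎

## 6. Examples

Both examples use the unit disk in $\mathbb R^2$, the cost $q=\frac12|x|^2$, and the matrix

$$B_*(x)=\begin{pmatrix}x_1&-x_2\\x_2&x_1\end{pmatrix},\qquad B_*B_*^T=|x|^2I .$$

### 6.1. A linearly solvable system

Consider $dx=-\nu x\,dt+B_*(x)(u\,dt+d\omega)$ with $\nu>0$. Here $\lambda=1$ and $\Lambda(p)=\frac12p^2-\nu p$.

For $\nu\le1$, the uncontrolled system is almost surely exponentially stable, yet (3.1) is infeasible at every degree. For $\nu>1$ the index is $\gamma=2\nu$. Every exponent above $2$ that is not an even integer thus occurs as an exact rate.

For $\nu=\frac52$ the equation has elementary solutions. With $r=|x|$, we have $\Psi^*=\Psi_0+b\Psi_1$, where $b$ is fixed by the boundary condition and

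$$\Psi_0=\big(1+\tfrac{r^2}3\big)\cosh r-r\sinh r,\qquad\Psi_1=\big(1+\tfrac{r^2}3\big)\sinh r-r\cosh r=\tfrac{r^5}{45}+O(r^7).$$

Hence $\epsilon_d\asymp d^{-5}$ unless $\phi=-\log\Psi_0(1)\approx0.125$. At that penalty $V$ is smooth, and Proposition 4.5 gives convergence faster than any power of $d$. The exceptional penalty in Theorem 4.7 can therefore occur.

### 6.2. An unstable nonlinear system

Consider $dx=(x+f_2(x)+u)\,dt+sB_*(x)\,d\omega$, where $s>0$ and $f_2=O(|x|^2)$ is any polynomial vector field. This system is not linearly solvable. The Riccati equation gives

$$P_2=\tfrac12\Big(1+s^2+\sqrt{1+(1+s^2)^2}\Big)|x|^2,\qquad\gamma=2+\frac{2}{s^2}\sqrt{1+(1+s^2)^2}.$$

For $s=1$, Theorem 5.1 gives $\epsilon'_d\asymp d^{-(2+2\sqrt5)}$ for all but at most one penalty, whatever $f_2$ is. As $s\to0$, the index grows like $2\sqrt2/s^2$.

## 7. Conclusion

Under Assumption 2.1, the linearization determines both the feasibility and the generic convergence rate of SOS synthesis of SCLFs. Mean-square stabilizability decides feasibility, and the stability index is the exponent. Generically, requiring SOS certificates costs only a constant factor over the best uniform polynomial approximation of the value function.

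The exact order when $\gamma$ is an even integer is not determined here. The rate theorems also do not cover the two numerical examples of [18]. The first is scalar with additive noise. The second has a square domain and noise that degenerates on the axes. Hypoelliptic noise, and bases that contain the singular function $h_\gamma$, are natural next cases.
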